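# The Price of a Bounded Maximal Gain Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximal gain ratio of Weitzman and Sabato (2024) measures how far an adaptive policy departs from greedy selection. Their guarantees hold for every policy whose ratio is at most $B$, and weaken as $B$ grows. We ask how good the *best* such policy is. For minimum cost coverage of an adaptive submodular function with target $Q$ and granularity $\eta$, let $\Lambda=Q/\eta$. For each fixed $B\ge1$, we show that the worst-case approximation factor of the best such policy is $(1+o(1))\ln\Lambda/B$ in Bayesian active learning, and $(1+o(1))\ln\Lambda/(1+\ln B)$ when the states are independent. For general adaptive submodular functions, it is at least $(1-o(1))\ln\Lambda$ for every finite $B$. The bounds extend to growing $B$. A constant factor is attainable in active learning exactly when $B=\Omega(\ln\Lambda)$, and for independent states exactly when $B=\Lambda^{\Omega(1)}$. Our upper bounds do not depend on the number of elements, and they are attained by $B$-approximate greedy policies.

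**Keywords:** adaptive submodularity, maximal gain ratio, approximate greedy policies, active learning

## 1 Introduction

In adaptive minimum cost coverage, a policy selects elements one at a time and observes their hidden states, which are drawn from a known prior. It must bring a utility function to a target value with few selections on average. In Bayesian active learning, the states are labels and the target is to identify the true hypothesis. In stochastic submodular cover, the states are independent, as when sensors that may fail are deployed until a region is covered. Both problems have *adaptive submodular* utilities (Golovin and Krause, 2011), and in both the greedy policy has a logarithmic approximation factor.

Guarantees for other policies are usually stated in terms of their distance from greedy selection. The classical measure is the greedy approximation ratio $\alpha_\pi$. Weitzman and Sabato (2024) introduced the more permissive *maximal gain ratio* $\beta_\pi\le\alpha_\pi$, and proved a guarantee that grows linearly with it. Such guarantees describe the worst policy with a given ratio, so they are strongest for the smallest ratio.

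However, a policy that improves substantially on the greedy policy has to depart from it. This suggests the converse question:

> *How large must the maximal gain ratio be allowed to be before some policy is close to optimal?*

The question is whether a good policy must make selections that look nearly useless when they are made. It also determines how much is lost by a search over policies that discards candidates with a small marginal gain.

We define the *price* of a bound $B$ as the worst-case ratio between the cost of the best policy with $\beta_\pi\le B$ and the optimal cost. The price turns out to separate settings in which the greedy guarantees are of the same order. Our contributions are:

- The price for independent states, with the exact leading constant $1/(1+\ln B)$;
- The price for Bayesian active learning, with the exact leading constant $1/B$;
- An adaptive submodular instance on which no finite ratio improves the leading term of the greedy guarantee;
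- An active learning guarantee under a modified prior, which does not depend on the smallest prior probability.

Table 1 summarizes the results. The upper bounds are proved under the constraint $\alpha_\pi\le B$, and the lower bounds under the weaker constraint $\beta_\pi\le B$. The table therefore applies to both parameters.

| Setting | Price for fixed $B$, as $\Lambda\to\infty$ | The price is $O(1)$ exactly when |
|---|---|---|
| Bayesian active learning | $(1+o(1))\ln\Lambda/B$ | $B=\Omega(\ln\Lambda)$ |
| Independent states | $(1+o(1))\ln\Lambda/(1+\ln B)$ | $B=\Lambda^{\Omega(1)}$ |
| All adaptive submodular functions | at least $(1-o(1))\ln\Lambda$ | never |

*Table 1: The price of a bounded maximal gain ratio. The upper bound implied by previous work is $O(\ln\Lambda)$ in each row, and does not improve with $B$.*

**Paper structure.** Section 2 discusses related work, and Section 3 gives the definitions. The results are stated in Section 4. Section 5 proves the upper bounds. Section 6 gives the main tool for the lower bounds, which are proved in Appendix A. Section 7 treats the modified prior, and Section 8 concludes.

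## 2 Related Work

Greedy adaptive submodular cover has been analyzed by Golovin and Krause (2011), Esfandiari et al. (2021) and Al-Thani et al. (2022). Hellerstein et al. (2021) obtained the tight factor $1+\ln\Lambda$ for stochastic submodular cover, and Harris and Nagarajan (2024) showed that this exact factor fails for correlated states. For active learning, Li et al. (2020) gave a tight analysis of the greedy policy under the uniform prior. These results bound the price at $B=1$. We know of no previous analysis of how it decreases with $B$.

Restricting a search to nearly greedy choices is the basis of semi-greedy heuristics and GRASP (Hart and Shogan, 1987; Feo and Resende, 1989). The closest theoretical work concerns the accuracy of decision trees. Blanc et al. (2021) showed that, under the uniform distribution, a tree can be pruned at a small loss of accuracy so that it queries only influential variables. Blanc et al. (2023) proved separations between searches over the $k$ best and the $k+1$ best splits. Our upper bounds are similar in spirit to this pruning result, but they concern exact coverage under a constraint relative to the best available gain.

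We use several known ideas. Truncating the optimal policy at a varying depth appears in Im et al. (2016) and Al-Thani et al. (2022). Simulating an observation by an independent sample is common in stochastic probing (e.g., Gupta and Nagarajan, 2013). The active learning lower bound combines the classical hard instance for greedy set cover (Johnson, 1974) with the reduction from set cover to decision trees (Chakaravarthy et al., 2011). The general lower bound hides a good set in the manner of Nemhauser and Wolsey (1978), and adds informative elements with no gain, as in the treasure hunt example of Chen et al. (2017).

## 3 Preliminaries

### 3.1 Definitions and Notation

Let $V$ be a finite set of elements and $Y$ a finite set of states. A realization $\phi:V\to Y$ is drawn from a prior $p$. A partial realization $\psi$ assigns states to a subset $\mathrm{dom}(\psi)$ of $V$, and $\phi\sim\psi$ means that $\phi$ extends $\psi$. We consider only realizations and partial realizations that have positive probability.

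For a utility function $f(A,\phi)\in[0,Q]$, define the *residual*, the *expected marginal gain* and the *maximal gain* by
$$
\begin{aligned}
R(\psi)&:=Q-\mathbb E[f(\mathrm{dom}(\psi),\phi)\mid\phi\sim\psi],\\
\Delta(v\mid\psi)&:=R(\psi)-\mathbb E[R(\psi\cup\{(v,\phi(v))\})\mid\phi\sim\psi],\\
M(\psi)&:=\max_{v\in V}\Delta(v\mid\psi).
\end{aligned}
$$

A policy, which may be randomized, repeatedly selects a new element or terminates. The set that $\pi$ selects under $\phi$ is $E(\pi,\phi)$, and its average cost is $c(\pi):=\mathbb E|E(\pi,\phi)|$. A policy is *covering* if it terminates exactly when the residual reaches zero. We fix a deterministic covering policy $\pi^*$ of minimum average cost, and write $C:=|E(\pi^*,\phi)|$ and $c^*:=\mathbb E[C]$.

### 3.2 Properties of utility functions and policies

The function $f$ is *adaptive monotone* if all the gains are non-negative. It is *adaptive submodular* if $\Delta(v\mid\psi')\le\Delta(v\mid\psi)$ whenever $\psi\subseteq\psi'$ and $v\notin\mathrm{dom}(\psi')$.

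A *$\Lambda$-instance* is a pair $(f,p)$ with these two properties, such that $R(\emptyset)>0$, $f(V,\phi)=Q$ for all $\phi$, and
$$
R(\psi)\in\{0\}\cup[\eta,Q]\quad\text{for all }\psi,\text{ for some }\eta\ge Q/\Lambda .
$$
The last condition follows from the usual assumptions that $f$ takes no value in $(Q-\eta,Q)$ and that the observations determine whether $Q$ has been reached.

Three consequences will be used without further comment:

- The maximal gain never increases when $\psi$ is extended.
- A zero residual stays zero, since residuals and gains are non-negative.
- We have $M(\psi)\le R(\psi)\le\sum_v\Delta(v\mid\psi)$, so $M(\psi)>0$ if and only if $R(\psi)>0$.

An instance has *independent states* if $p$ is a product distribution. In an *active learning instance*, $p$ is any prior with at least two realizations, which are called hypotheses. The utility is
$$
f_p(A,\phi):=1-p(\mathrm{VS}(\phi|_A))+p(\phi),\qquad\text{where }\mathrm{VS}(\psi):=\{\phi':\phi'\sim\psi\}.
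$$
This function is adaptive monotone and adaptive submodular (Golovin and Krause, 2011). It gives a $\Lambda$-instance with $Q=1$ for every $\Lambda\ge1/\min_\phi p(\phi)$, and covering it means identifying $\phi$.

A policy is *$B$-approximate greedy*, written $\alpha_\pi\le B$, if $\Delta(v\mid\psi)\ge M(\psi)/B$ whenever it selects $v$ after observing $\psi$.

The maximal gain ratio is defined through threshold sub-policies. For $\tau\ge0$ and $\rho\in[0,1]$, the policy $\pi^{\tau,\rho}$ tosses a coin once and then follows $\pi$. With probability $\rho$ it stops as soon as $M(\psi)<\tau$, and otherwise it stops as soon as $M(\psi)\le\tau$. For each integer $1\le i\le c(\pi)$, there is such a sub-policy $\pi_i$ with $c(\pi_i)=i$ (Weitzman and Sabato, 2024).

Let $\Delta^u_i$ be the largest value of $M$ at which $\pi_i$ may terminate, and let $\Delta^l_i$ be the smallest gain of a selection that $\pi_i$ may make. The *maximal gain ratio* is $\beta_\pi:=\max_i\Delta^u_i/\Delta^l_i$. We read $\beta_\pi\le B$ as $\Delta^u_i\le B\Delta^l_i$ for all $i$. For a covering policy, $\alpha_\pi\le B$ implies $\beta_\pi\le B$, because the threshold $\tau$ of $\pi_i$ satisfies $\Delta^u_i\le\tau\le B\Delta^l_i$.

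### 3.3 Previous approximation guarantees

For adaptive submodular functions that take no value in $(Q-\eta,Q)$, Esfandiari et al. (2021) bound the cost of a greedy covering policy by
$$
(c^*+1)\ln(|V|\Lambda)+1.\tag{1}
$$
When the utility is a monotone function of the observations, Al-Thani et al. (2022) bound it by $4(1+\ln\Lambda)c^*$. For a covering policy that selects at most $n$ elements, the guarantee of Weitzman and Sabato (2024) in the adaptive submodular case is
$$
c(\pi)\le(\beta_\pi c^*+1)\ln(n\Lambda)+2.\tag{2}
$$

## 4 Main results

Asymptotic notation refers to $\Lambda\to\infty$ unless stated otherwise. The error terms in the theorems are uniform in $B$. We begin with independent states.

**Theorem 1.** *Let $B\ge1$.*

*(a) For every $\epsilon\in(0,1)$, every $\Lambda$-instance with independent states has a deterministic covering policy with $\beta_\pi\le\alpha_\pi\le B$ and*
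$$
c(\pi)\le\frac{\ln B+\ln(\Lambda/\epsilon)+2}{\ln B+1-\epsilon}\cdot c^*.
$$

*(b) For all large $\Lambda$, there is a $\Lambda$-instance with independent states in which every covering policy with $\beta_\pi\le B$ has*
$$
c(\pi)\ge\frac{\ln\Lambda-O(\ln\ln\Lambda)}{1+\ln B}\cdot c^*.
$$

With $\epsilon=1/\ln\Lambda$, the factor in (a) is at most
$$
1+\frac{\ln\Lambda+\ln\ln\Lambda+O(1)}{1+\ln B}.
$$
Hence the price is $(1+o(1))\ln\Lambda/(1+\ln B)$ throughout the range $B=\Lambda^{o(1)}$.

In active learning the states can be arbitrarily correlated. Nevertheless, the price falls much faster.

**Theorem 2.** *Let $B\ge1$.*

*(a) For every $\delta\in(0,1)$, every active learning instance with $\min_\phi p(\phi)\ge1/\Lambda$ has a deterministic covering policy with $\beta_\pi\le\alpha_\pi\le B$ and*
$$
c(\pi)\le\frac1{1-\delta}\left(1+\sqrt{\frac{\ln(\Lambda/\delta)+2}{B}}\right)^2c^*.
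$$

*(b) For all large $\Lambda$, there is such an instance, with binary labels, in which every covering policy with $\beta_\pi\le B$ has*
$$
c(\pi)\ge(1-o(1))\left(1+\frac{\ln\Lambda}{B}\right)c^*.
$$

With $\delta=1/\ln\Lambda$, the factor in (a) is $(1+o(1))(1+\sqrt{\ln\Lambda/B})^2$. Hence the price is $(1+o(1))\ln\Lambda/B$ for $B=o(\ln\Lambda)$, and it tends to $1$ if and only if $B=\omega(\ln\Lambda)$. In the remaining range $B=\Theta(\ln\Lambda)$, the two bounds differ by a factor of at most $2+o(1)$.

Adaptive submodularity alone gives no comparable improvement.

**Theorem 3.** *For all large $\Lambda$, there is a $\Lambda$-instance with $O(\ln^6\Lambda)$ elements in which every covering policy with $\beta_\pi<\infty$ has*
$$
c(\pi)\ge(\ln\Lambda-O(\ln\ln\Lambda))\,c^*.
$$

On this instance, (1) shows that the greedy policy costs at most $(\ln\Lambda+O(\ln\ln\Lambda))c^*$. It is therefore asymptotically best among all policies with a finite maximal gain ratio.

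The upper bounds are existence results, and their proofs use an optimal policy. They do not give efficient algorithms.

## 5 Good policies with a bounded maximal gain ratio

In this section we prove Theorems 1(a) and 2(a). We rescale the utility so that $Q=1$. Both proofs allow a policy to stop early and pay a penalty of $x$ per unit of residual. They compare the best such policy with $\pi^*$, and integrate the resulting inequality over $x$.

### 5.1 The penalized problem

Let $\Sigma_B$ be the finite set of deterministic $B$-approximate greedy policies that make no selection once the residual is zero. These policies may also stop earlier. For $\sigma\in\Sigma_B$, let $\psi_\sigma$ be its final observations, and let $r(\sigma):=\mathbb E[R(\psi_\sigma)]$. Thus $\sigma$ is covering if and only if $r(\sigma)=0$.

**Lemma 4.** *Let $w:\Sigma_B\to[0,\infty)$ vanish on the policy that selects nothing. Let $P_\infty$ be the minimum of $w$ over the covering policies in $\Sigma_B$, and define*
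$$
P(x):=\min_{\sigma\in\Sigma_B}\big(w(\sigma)+x\,r(\sigma)\big).
$$
*For all but finitely many $x>0$, every minimizer satisfies $r(\sigma)=P'(x)$. Moreover,*
$$
\int_0^\infty P'(x)\,dx=P_\infty,\qquad
\int_0^\infty\big(P(Bx)-P(x)\big)\frac{dx}{x}=P_\infty\ln B.
$$

**Proof.** The function $P$ is the minimum of finitely many affine functions, which gives the first claim. The empty policy shows that $0\le P(x)\le x$. Since $\Sigma_B$ is finite and contains a greedy covering policy, $P(x)=P_\infty$ for all large $x$. This gives the first integral. The second integral, restricted to $[a,b]$, equals
$$
\int_b^{Bb}P(x)\frac{dx}x-\int_a^{Ba}P(x)\frac{dx}x .
$$
This tends to $P_\infty\ln B$ as $a\to0$ and $b\to\infty$. ∎

At penalty $y$, we will run $\pi^*$ for at most $\lfloor y\rfloor$ steps. Its cost plus its penalty is then at most
$$
g_y(C):=\min\{C,y\}+y\cdot\mathbf 1[C>y].
$$
The next lemma sums this quantity over all scales. It is the reason that our bounds do not involve $|V|$.

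**Lemma 5.** *For $\delta\in(0,1)$, let $H_\delta(y):=\mathbb E\big[g_y(C)\,\mathbf 1[C>\delta y/\Lambda]\big]$. For every $\sigma\in\Sigma_B$ and $y>0$,*
$$
\mathbb E\big[g_y(C)\,\mathbf 1[R(\psi_\sigma)>0]\big]\le\delta y\,r(\sigma)+H_\delta(y).
$$
*In addition, $\int_0^\infty H_\delta(y)\,dy/y=(\ln(\Lambda/\delta)+2)\,c^*$.*

**Proof.** If $C\le\delta y/\Lambda$ and $R(\psi_\sigma)>0$, then $R(\psi_\sigma)\ge1/\Lambda$, so $g_y(C)=C\le\delta yR(\psi_\sigma)$. This proves the inequality. For a fixed value of $C$, the contribution to the integral is
$$
\int_0^C2\,dy+\int_C^{C\Lambda/\delta}C\,\frac{dy}y=\big(2+\ln(\Lambda/\delta)\big)C.
$$
Taking expectations completes the proof. ∎

### 5.2 Independent states

With independent states, a policy can follow $\pi^*$ and replace each selection of small gain by a sample. The next lemma shows that the selection saved in this way pays for the lost utility.

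**Lemma 6.** *Suppose that the states are independent, and that $M(\psi)\le B/y$ for some $y>0$. There is a deterministic $B$-approximate greedy continuation from $\psi$, which selects only elements of positive gain, whose number of selections $S$ and final observations $\psi'$ satisfy*
$$
\mathbb E[S+yR(\psi')\mid\phi\sim\psi]\le\mathbb E[g_y(C)\mid\phi\sim\psi].
$$

**Proof.** Condition on $\phi\sim\psi$, and draw an independent realization $\tilde\phi$ from $p$. Simulate $\pi^*$ from its beginning, for at most $\lfloor y\rfloor$ requests. Maintain the real observations $\psi_t$ and the simulated observations $\chi_t\supseteq\psi_t$, starting from $\psi_0=\chi_0=\psi$. A request for an element $v$ is handled by the first applicable rule:

1. If $v\in\mathrm{dom}(\psi)$, answer $\psi(v)$.
2. If $\Delta(v\mid\psi_t)\ge1/y$, select $v$, answer $\phi(v)$, and add the answer to both $\psi_t$ and $\chi_t$.
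3. Otherwise, answer $\tilde\phi(v)$ without selecting $v$, and add the answer only to $\chi_t$.

Every selection is $B$-approximate greedy, since $M(\psi_t)\le M(\psi)\le B/y$.

By independence, each answer in cases 2 and 3 has the prior marginal distribution of $v$, conditioned on the past. This is also the posterior distribution of the state of $v$ given either $\psi_t$ or $\chi_t$. In particular, the simulated run has the distribution of a truncated run of $\pi^*$ given $\phi\sim\psi$.

Let $S_t$ be the number of real selections during the first $t$ requests, and set
$$
D_t:=S_t+y\big(R(\psi_t)-R(\chi_t)\big).
$$
In case 1, $D_t$ does not change. By adaptive submodularity, its conditional expected increment in case 2 is
$$
1-y\Delta(v\mid\psi_t)+y\Delta(v\mid\chi_t)\le1,
$$
and in case 3 it is $y\Delta(v\mid\chi_t)\le y\Delta(v\mid\psi_t)<1$. Since $D_0=0$, the total number of requests $T$ satisfies $\mathbb E[D_T]\le\mathbb E[T]$. Equivalently,
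$$
\mathbb E[S_T+yR(\psi_T)]\le\mathbb E[T+yR(\chi_T)].
$$
If the simulated run finishes, then $R(\chi_T)=0$. Otherwise, $T\le y$ and $R(\chi_T)\le1$. The right-hand side is therefore at most $\mathbb E[g_y(C)]$. Fixing the best value of $\tilde\phi$ makes the continuation deterministic. ∎

**Proof of Theorem 1(a).** Apply Lemma 4 with $w(\sigma)=c(\sigma)$. Fix a point $x>0$ at which $P$ is differentiable, and let $\sigma$ be a minimizer.

Every terminal partial realization $\psi$ of $\sigma$ has $M(\psi)\le1/x$. Otherwise, appending a greedy selection at $\psi$ would change the objective by $\mathbb P[\phi\sim\psi](1-xM(\psi))<0$.

Set $y:=Bx$. At each terminal $\psi$ with a positive residual, append the continuation of Lemma 6. The resulting policy is in $\Sigma_B$. By Lemma 5 with $\delta=\epsilon/B$,
$$
P(Bx)\le c(\sigma)+\mathbb E\big[g_y(C)\,\mathbf 1[R(\psi_\sigma)>0]\big]
\le c(\sigma)+\epsilon x\,r(\sigma)+H_{\epsilon/B}(Bx).
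$$
Substituting $r(\sigma)=P'(x)$ and $c(\sigma)=P(x)-xP'(x)$, we obtain
$$
P(Bx)-P(x)+(1-\epsilon)xP'(x)\le H_{\epsilon/B}(Bx).
$$
Integrate against $dx/x$. Lemmas 4 and 5 give
$$
(\ln B+1-\epsilon)P_\infty\le\big(\ln(B\Lambda/\epsilon)+2\big)c^*.
$$
Since $P_\infty$ is the cost of a covering policy in $\Sigma_B$, the claim follows. ∎

### 5.3 Active learning

In active learning, we instead let the policy make any approximately greedy query that $\pi^*$ is reasonably likely to make. Fix $\epsilon\in(0,1-\delta)$, and call $v$ *likely at $\psi$* if
$$
\mathbb P[v\in E(\pi^*,\phi)\mid\phi\sim\psi]\ge\epsilon .
$$

Likely selections are inexpensive. For $\sigma\in\Sigma_B$, let $v_t$ be the element that it selects after observing $\psi_t$. Then
$$
\begin{aligned}
c^*&\ge\mathbb E|E(\sigma,\phi)\cap E(\pi^*,\phi)|
=\mathbb E\sum_t\mathbb P[v_t\in E(\pi^*,\phi)\mid\phi\sim\psi_t]\\
&\ge\epsilon\cdot\mathbb E[\text{number of likely selections of }\sigma].
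\end{aligned}\tag{3}
$$

The property that is specific to active learning is that the likely elements account for most of the residual.

**Lemma 7.** *In an active learning instance, suppose that every element $v$ that is likely at $\psi$ has $\Delta(v\mid\psi)\le1/y$. Then*
$$
(1-\epsilon)\,yR(\psi)\le\mathbb E[g_y(C)\mid\phi\sim\psi].
$$

**Proof.** Condition on $\phi\sim\psi$. Run $\pi^*$ from its beginning, and let $\chi$ denote its own observations. Stop as soon as one of the following holds:

- (i) $\pi^*$ terminates;
- (ii) $p(\mathrm{VS}(\psi\cup\chi))<\epsilon\,p(\mathrm{VS}(\psi))$;
- (iii) $\lfloor y\rfloor$ selections have been made.

Each selection is made at a node of $\pi^*$ whose conditional probability is at least $\epsilon$. The selected element is therefore likely at $\psi$. By adaptive submodularity, the final $\chi$ satisfies
$$
R(\psi)-\mathbb E[R(\psi\cup\chi)]\le\mathbb E[\min\{C,y\}]/y.\tag{4}
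$$

Now $\mathbb E[R(\psi\cup\chi)]$ is the expectation of $p(\mathrm{VS}(\psi\cup\chi))-p(\phi)$. In case (i), this quantity is zero. In case (ii), it is at most $\epsilon\big(p(\mathrm{VS}(\psi))-p(\phi)\big)$. If only (iii) holds, then $C>y$, and the quantity is at most $1$. Hence
$$
\mathbb E[R(\psi\cup\chi)]\le\epsilon R(\psi)+\mathbb P[C>y].
$$
Combining this with (4) proves the lemma. ∎

**Proof of Theorem 2(a).** Apply Lemma 4, with $w(\sigma)$ the expected number of selections of $\sigma$ that are not likely when they are made. Let $\sigma$ be a minimizer at a point $x>0$ of differentiability, and let $\psi$ be a terminal partial realization of $\sigma$ with $R(\psi)>0$.

As before, $M(\psi)\le1/x$. Moreover, no likely element has a gain of at least $M(\psi)/B$. Appending such an element would keep the policy in $\Sigma_B$, leave $w$ unchanged, and strictly decrease $r$. Thus Lemma 7 applies with $y=Bx$. Averaging over $\psi$ and using Lemma 5, we get
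$$
(1-\epsilon-\delta)\,Bx\,P'(x)\le H_\delta(Bx).
$$

Write $z:=(\ln(\Lambda/\delta)+2)/B$. Integrating against $dx/x$ gives $P_\infty\le zc^*/(1-\epsilon-\delta)$. By (3), a covering policy $\pi$ that attains $P_\infty$ has
$$
c(\pi)\le\left(\frac1\epsilon+\frac z{1-\epsilon-\delta}\right)c^*.
$$
For $\epsilon=(1-\delta)/(1+\sqrt z)$, this factor equals $(1+\sqrt z)^2/(1-\delta)$. ∎

## 6 What the maximal gain ratio rules out

The maximal gain ratio inspects a policy only at integer values of the average cost. A policy with $\beta_\pi\le B$ may therefore make selections that are far from $B$-approximate greedy. We show that it makes few of them.

**Lemma 8.** *Let $\pi$ be a covering policy for a $\Lambda$-instance, with $\beta_\pi\le B$. Let $s>1$ and $0<\mu\le Q$. Call a selection of $v$ at $\psi$* bad *if $M(\psi)\ge\mu$ and $\Delta(v\mid\psi)<M(\psi)/(sB)$. The expected number of bad selections is at most*
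$$
2+\frac{\ln(Q/\mu)}{\ln s}.
$$

**Proof.** Run all the threshold sub-policies with the same random bits of $\pi$, and generate their coins from a single uniform variable. Any two of them are then nested. Hence each $\pi_i$ extends $\pi_{i-1}$, where $\pi_0$ selects nothing. Let $u_0:=M(\emptyset)\le Q$, and let $u_i:=\Delta^u_i$ for $i\ge1$. This sequence is non-increasing, since $M$ does not increase along a run.

Let block $i$ consist of the selections made by $\pi_i$ after $\pi_{i-1}$ stops. Its expected size is $1$. A selection of $v$ at $\psi$ in this block has $M(\psi)\le u_{i-1}$ and $\Delta(v\mid\psi)\ge u_i/B$. If it is bad, then $u_{i-1}\ge\mu$ and $u_i<u_{i-1}/s$. At most $1+\ln(Q/\mu)/\ln s$ indices satisfy both conditions. Finally, the expected number of selections after the last block is $c(\pi)-\lfloor c(\pi)\rfloor<1$. ∎

In each construction of Appendix A, a cheap policy needs many more bad selections than Lemma 8 allows.

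The following example illustrates the construction for independent states. Take a probability space with many independent events, each of probability $\xi$ somewhat smaller than $1/B$. A *probe* covers one of these events, chosen at random. For each event, a *patch* covers its complement. The probe followed by the matching patch covers everything. However, the gain of the probe is only about a $\xi$ fraction of the residual, so an approximately greedy policy cannot select it. Without the probe, each patch multiplies the residual by $\xi$, and about $\ln\Lambda/\ln B$ patches are needed to reduce it to $1/\Lambda$. The full construction uses many copies of this example, with additional elements that give the exact constant.

## 7 Using a modified prior

The bound of Theorem 2 depends on the smallest prior probability. This dependence can be removed using the modified prior of Kosaraju et al. (1999), in the form used by Golovin and Krause (2011) and Weitzman and Sabato (2024). Let $N$ be the number of hypotheses, and let $p'(\phi)\propto\max\{p(\phi),1/N^2\}$ on these hypotheses.

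**Corollary 9.** *For every active learning instance and every $B\ge1$, there is a covering policy with $\beta_\pi\le\alpha_\pi\le B$ with respect to $(f_{p'},p')$, whose average cost under $p$ is at most*
$$
(1+o(1))\left(1+\sqrt{\frac{2\ln N}{B}}\right)^2(c^*+1).
$$
*Here $c^*$ is the optimal cost under $p$, and $o(1)$ refers to $N\to\infty$.*

**Proof.** The normalizing constant of $p'$ lies in $[1,1+1/N]$. Hence
$$
p'(\phi)\ge\frac1{2N^2},\qquad p(\phi)\le\Big(1+\frac1N\Big)p'(\phi),\qquad p'(\phi)\le p(\phi)+\frac1{N^2}.
$$
An optimal policy never makes a query whose answer is already determined, so $C\le N-1$. By the third inequality, the optimal cost under $p'$ is at most $c^*+1$. Apply Theorem 2(a) to $p'$, with $\Lambda=2N^2$ and $\delta=1/\ln(2N)$. The second inequality transfers the resulting bound to $p$. ∎

Thus, for every prior and every pool of queries, restricting attention to queries whose modified gain is within a factor $\omega(\ln N)$ of the best still allows an average cost of $(1+o(1))(c^*+1)$.

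## 8 Conclusion

We determined how the best achievable coverage cost depends on the allowed maximal gain ratio. While the guarantee (2) for an arbitrary policy grows linearly with $B$, the factor of the best policy decreases as $1/B$ in active learning and as $1/(1+\ln B)$ for independent states. For general adaptive submodular functions it need not decrease. The difference lies in the role of elements with a small gain. In active learning they can be skipped, with independent states they can be simulated, and in general they may carry information that is otherwise expensive to obtain.

Two questions remain open. In active learning with $\ln\Lambda/B\to z\in(0,\infty)$, our bounds place the asymptotic price between $1+z$ and $(1+\sqrt z)^2$. We also do not know the price for functions that only have a bounded adaptive submodularity ratio (Fujii and Sakaue, 2019).

## Appendix A. Proving the lower bounds

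Throughout, $\Lambda$ is large and $t:=\lceil\ln\Lambda\rceil$. We use the inequalities $1/k\le-\ln(1-1/k)\le1/(k-1)$, which hold for $k>1$.

### A.1 Proof of Theorem 1(b)

The claim is trivial for $B>\Lambda$, so assume that $B\le\Lambda$. Set
$$
\lambda:=1-\frac1t,\quad m:=\lceil t\ln B\rceil+4,\quad \xi:=\lambda^m,\quad K:=t^4,\quad
J:=\left\lfloor(t-1)\ln\frac{\Lambda}{2tKm}\right\rfloor.
$$
Then $m=O(t^2)$, $J\le t^2$, and $J=t(\ln\Lambda-O(\ln t))$. Since $\xi\le\lambda^4/B$, we can fix an integer $d$ large enough that
$$
\xi+J/d\le\lambda^3/B.\tag{5}
$$

**The instance.** There are $K$ rows, each with $m$ cells. Every cell is a separate finite probability space. It contains events $A_1,\dots,A_d$ of probability $\xi$, and one event of probability $1/t$ for each decoy defined below. All of these events are mutually independent. There are three kinds of elements.

- Each row has a *probe*, whose state $i$ is uniform in $[d]$. It covers $A_i$ in every cell of its row.
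- For each set $T$ of $t$ rows, each $b\in[m]$ and each map $I:T\to[d]$, there is a *patch*. For every $a\in T$, it covers the complement of $A_{I(a)}$ in cell $(a,b)$.
- For each set $T$ of $t$ rows, there are $J$ *decoys*. Each covers its own event in every cell of these rows.

The probe states are independent, and the other elements have constant states.

Let $q(a,b)$ be the measure of the uncovered part of cell $(a,b)$. Let $n(a,b)$ be the number of distinct indices $i$ for which a selected patch covers the complement of $A_i$ in this cell. Define
$$
e(a,b):=m\cdot n(a,b)+(\text{number of selected decoys that act on row }a).
$$
Before the probe of row $a$ is selected, $q(a,b)=\lambda^{e(a,b)}$. Afterwards, $q(a,b)$ is either $0$ or $(1-\xi)\lambda^{e(a,b)}$.

The interval $(\lambda^{J+1},\lambda^J)$ has length $\lambda^J/t$ and contains at most one possible value of $q$. Hence, for $\eta:=\lambda^J/(2t)$, there is a $\theta\in[\lambda^{J+1},\lambda^J)$ such that $q$ never lies in $(\theta,\theta+\eta)$. Define
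$$
f:=\sum_{a,b}\min\{1-q(a,b),\,1-\theta\},\qquad Q:=Km(1-\theta).
$$
This is a sum of truncated coverage functions of the observed element–state pairs, so it is monotone and submodular in these pairs. Since the states are independent, it is adaptive monotone and adaptive submodular.

The residual is $\sum_{a,b}\max\{q(a,b)-\theta,0\}$, which is either zero or at least $\eta$. Also, $Q/\eta\le2tKm\lambda^{-J}\le\Lambda$. Selecting all the probes, and then $Km/t$ patches that match their states, covers every cell. Thus we have a $\Lambda$-instance, and
$$
c^*\le K(1+m/t)\le K(1+\ln B+5/t).\tag{6}
$$

**The gains.** Let $W_a:=\sum_bq(a,b)$, and let $z$ be the $t$-th largest of $W_1,\dots,W_K$. These quantities never increase during a run. Set $z_0:=t^2m\lambda^J$, and call a selection *early* if it is made while $z\ge z_0$.

Suppose that $z\ge z_0$, and let $T$ consist of $t$ rows with the largest values of $W_a$. Some decoy of $T$ is still unselected, since otherwise $W_a\le m\lambda^J<z_0$ for all $a\in T$. This decoy decreases $\sum_aW_a$ by $\sum_{a\in T}W_a/t\ge z$. Truncation reduces its gain by at most $\theta$ in each of $tm$ cells, and $tm\theta\le z_0/t$. Therefore, at the time of any early selection,
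$$
M\ge\lambda z.\tag{7}
$$

Next, consider an unselected probe of row $a$. It decreases $q(a,b)$ by at most $(\xi+n(a,b)/d)\,q(a,b)$ in expectation. A cell with $n(a,b)>J$ has $q(a,b)\le\theta$ and contributes no gain. By (5), the gain of the probe is at most
$$
\lambda^3W_a/B.\tag{8}
$$

**Few probes are selected early.** Let $\pi$ be a covering policy with $\beta_\pi\le B$, and let $X$ be its number of early probe selections. We divide these selections into two types.

First, suppose that $W_a<z/\lambda$ when the probe of row $a$ is selected. By (7) and (8), its gain is less than $\lambda M/B$. Also, $M\ge\lambda z_0\ge\eta$. The selection is thus bad in the sense of Lemma 8, with $s=1/\lambda$ and $\mu=\eta$. The expected number of such selections is at most $2+t^2$.

Second, suppose that $W_a\ge z/\lambda$. At any early selection, $z\in(m\lambda^{j+1},m\lambda^j]$ for some $j\in\{0,\dots,J-1\}$, and so $W_a>m\lambda^j$. This inequality also held when $z$ first entered that interval. At that time, at most $t-1$ rows satisfied it, by the definition of $z$. Each row has only one probe, so there are at most $(t-1)J\le t^3$ selections of this type.

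Together, these bounds give $\mathbb E[X]=O(t^3)$.

**The cost.** When $\pi$ terminates, every row has $W_a\le m\theta<z_0$. Consider the first time at which $z<z_0$. At this time, at least $K-t-X$ rows have $W_a<z_0$ and an unselected probe. Each cell in these rows has $\lambda^{e(a,b)}<t^2m\lambda^J$, and hence
$$
e(a,b)\ge J':=J-t\ln(t^2m)=t(\ln\Lambda-O(\ln t)).
$$
The sum $\sum_{a,b}e(a,b)$ starts at zero, and each selection increases it by at most $tm$. It follows that
$$
c(\pi)\ge\frac{(K-t-\mathbb E[X])\,mJ'}{tm}=K(\ln\Lambda-O(\ln t)).
$$
Dividing by (6) proves the claim. ∎

### A.2 Proof of Theorem 2(b)

The claim is trivial for $B>t^2$, so assume that $B\le t^2$. Set
$$
k:=t^4,\quad\nu:=\frac1{t^2},\quad B':=\Big(1+\frac4t\Big)B,\quad\lambda:=1-\frac{B'}k,\quad
J:=\left\lfloor\frac{\ln(\nu\Lambda/k^2)}{\ln(1/\lambda)}\right\rfloor.
$$
Then $J\le kt$ and $J=(1-o(1))\,k\ln\Lambda/B$.

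**The instance.** There is a hypothesis $h_0$ of probability $1-\nu$. For each $0\le j\le J$ and $b\in[k]$, there is a hypothesis $h_{j,b}$ of probability
$$
a_j:=\frac{\nu\lambda^j}{kZ},\qquad\text{where }Z:=\sum_{i=0}^J\lambda^i\le k.
$$
All the probabilities are at least $\nu\lambda^J/k^2\ge1/\Lambda$.

There is a *column query* for each $b\in[k]$, and a *row query* for each $0\le j<J$. Row $J$ has no query. The hypothesis $h_{j,b}$ gives the label $1$ to the queries of its own row and column, and $0$ to all the others. The hypothesis $h_0$ labels every query $0$. These labelings are distinct.

One can identify the hypothesis by querying all the columns, and then querying the rows only if a column was labeled $1$. Hence
$$
c^*\le k+\nu J\le(1+1/t)k.
$$

**The cost.** Let $\pi$ be a covering policy with $\beta_\pi\le B$, and consider its run under $h_0$. It must query every column $b$, in order to eliminate $h_{J,b}$. We show that it usually queries every row as well.

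During this run, the version space has some probability $P\ge1-\nu$. If the hypotheses in it that label a query $1$ have total probability $x$, then the gain of this query is $2x(1-x/P)$. Since $x\le\nu$ and $P\ge1-\nu+x$, we have $x/P\le\nu$. The gain thus lies in $[2(1-\nu)x,\,2x]$.

Suppose that some row query is never made, and consider any of the first $t^3=k/t$ column queries. Let $j$ be the smallest index of a row that is unqueried at that time. The query of row $j$ shows that
$$
M\ge2(1-\nu)(1-1/t)\,ka_j\ge1/\Lambda.
$$
All the rows before $j$ have been eliminated, so the gain of the column query is at most
$$
\frac{2a_j}{1-\lambda}=\frac{2ka_j}{B'}<\frac{M}{(1+1/t)B}.
$$
Thus all of these $t^3$ queries are bad in the sense of Lemma 8, with $s=1+1/t$ and $\mu=1/\Lambda$.

By the lemma, the expected number of bad selections is $O(t^2)$. Hence the probability that $\phi=h_0$ and some row query is omitted is $O(1/t)$. Therefore
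$$
c(\pi)\ge(1-\nu-O(1/t))(k+J)=(1-o(1))\,k\Big(1+\frac{\ln\Lambda}B\Big).
$$
Together with the bound on $c^*$, this proves the claim. ∎

### A.3 Proof of Theorem 3

Set
$$
k:=t^2,\quad\lambda:=1-\frac1k,\quad J:=\lfloor(k-1)\ln(\Lambda/k^2)\rfloor,\quad K:=tJ.
$$

**The instance.** There are $K$ groups of $k$ ordinary elements each, indexed by $\mathbb Z_K$. A group $o$ is drawn uniformly at random. Its elements have state $1$, and the other ordinary elements have state $0$. There are also $t$ *keys*, whose states are uniform in $\mathbb Z_K$ subject to having sum $o$. The number of elements is $kK+t=O(t^6)$.

If the selected ordinary elements include $a$ with state $0$ and $b$ with state $1$, let
$$
q:=\lambda^a(1-b/k).
$$
The interval $(\lambda^{J+1},\lambda^J]$ has length $\lambda^J/k$. It contains at most $k$ possible values of $q$, one of which is $\lambda^J$. Hence, for $\eta:=\lambda^J/k^2\ge1/\Lambda$, there is a $\theta\in[\lambda^{J+1},\lambda^J)$ such that $q$ never lies in $(\theta,\theta+\eta)$. Let
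$$
f:=\min\{1-q,\,1-\theta\},\qquad Q:=1-\theta.
$$

For a fixed $o$, this is a truncated coverage function $f_o$ of the selected set. Indeed, the elements of group $o$ can be represented by a partition of a probability space into $k$ equal parts, and the other ordinary elements by events of probability $1/k$ that are independent of each other and of the partition. Thus $f_o$ is monotone and submodular.

Given $\psi$, the marginal gain of an element under $f_o$ is the same for all $o$ consistent with $\psi$. If $b\ge1$, this is because $o$ is determined. If $b=0$, it is because every new ordinary element multiplies $q$ by $\lambda$, whatever its state, while a key leaves $q$ unchanged. For $\psi\subseteq\psi'$, we may therefore compute both expected gains using a single $o$ consistent with $\psi'$. This proves adaptive monotonicity and adaptive submodularity.

Selecting the keys and then group $o$ reaches $Q$. Hence this is a $\Lambda$-instance, and $c^*\le t+k$. Each selection gains at most $1/k$, so also $c^*\ge kQ=\Omega(t^2)$. This justifies the comparison with (1) in Section 4.

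**The cost.** Let $\pi$ be a covering policy with $\beta_\pi\le B$ for some finite $B$. Keys have zero gain. Apply Lemma 8, with $\mu$ the smallest positive value of $M$, and let $s\to\infty$. This shows that $\pi$ selects at most $2$ keys in expectation. It therefore selects all of them with probability at most $2/t$.

Consider an auxiliary run of $\pi$ in which ordinary elements return $0$ and keys return independent uniform values. Stop it after $J$ selections, or when it requests the last key. This run is independent of $o$, so it touches group $o$ with probability at most $J/K=1/t$. Any $t-1$ true key states are uniform and independent of $o$. The true run can thus be coupled to agree with the auxiliary run until the latter stops or touches group $o$.

Consequently, with probability at least $1-3/t$, the policy selects no element of group $o$ among its first $J$ selections. In this event $q\ge\lambda^J>\theta$ throughout these selections, so the policy cannot terminate earlier. Hence
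$$
\frac{c(\pi)}{c^*}\ge\frac{(1-3/t)J}{k+t}=\ln\Lambda-O(\ln\ln\Lambda).\qquad∎
$$
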